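# The Complexity of Learning from Corrupted Data: PSPACE-Completeness and Conditional Lower Bounds on EM Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation-Maximization (EM) methods such as DiffEM learn generative models from corrupted data through many successive rounds of posterior sampling. We ask whether any method can avoid this cost. We prove three worst-case results for independent masking, Gaussian noise, or both, at any fixed nontrivial level. First, given a circuit that samples an observation distribution, it is PSPACE-complete to decide whether that distribution is close to the corruption of some clean distribution or far from all of them. Second, suppose that exact posterior sampling is free, and that the observations have a small sampler and are exponentially close to the corruption of a binary distribution in dimension $d$. Then $O(d)$ rounds of EM fit the observations. No polynomial-size scheme does so in a constant number of rounds unless $\mathsf{PH}=\mathsf{PSPACE}$, and $d^{\Omega(1)}$ rounds are necessary under a quantitative form of $\mathsf{PH}\ne\mathsf{PSPACE}$. Third, unless $\mathsf{NP}=\mathsf{RP}$, efficient learning from corrupted samples is impossible even for a class that is learnable from one clean sample and whose true conditional denoisers are efficiently computable at every noise level.

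## 1 Introduction

Generative models are often needed where every training example is masked or noisy. A general approach is EM: reconstruct the data by sampling from the posterior of the current model, retrain on the reconstructions, and repeat (Rozet et al., 2024; Bai et al., 2024). DiffEM (Hosseintabar et al., 2025) learns each posterior with a conditional diffusion model. With exact training, its error in observation space decays like $1/K$ in the number $K$ of rounds.

Each round is a training run. Hosseintabar et al. regard this factor of $K$ as an inherent price of having no clean data, but they do not prove it. Known hardness results concern a single posterior sampling task (Gupta et al., 2024). They leave open that a perfect posterior sampler, applied once or twice, could replace the whole iteration. A second question concerns the model class. DiffEM is presented as needing only a network that can express the posterior score. Does that suffice for efficient learning?

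In this work, we answer both questions in the worst case, for masking and Gaussian noise at any fixed level.

- **The problem is PSPACE-complete** (Theorem 2). This holds for deciding whether an efficiently samplable distribution is approximately a corrupted distribution. EM supplies the upper bound.
- **Iteration is necessary** (Theorem 3). Unless the polynomial hierarchy $\mathsf{PH}$ equals $\mathsf{PSPACE}$, no constant number of rounds of exact posterior sampling suffices for polynomial-size models. Under a quantitative version of this assumption, the required number of rounds is polynomial in the dimension.
- **An expressible posterior is not enough** (Theorem 4). Learning remains NP-hard under randomized reductions when the clean law, the corrupted law and the true posterior all have efficient samplers.

The lower bounds apply even when the learner only has to match the observations. They therefore do not come from a failure of identifiability.

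### 1.1 Preliminaries

**Problem setup.** Fix rational numbers $\rho\in[0,1)$ and $\sigma\ge0$, not both zero. The channel $Q$ acts independently on the coordinates of $X\in\mathbb R^d$:

$$
Y_i=\begin{cases}*&\text{with probability }\rho,\\ X_i+\sigma Z_i,\quad Z_i\sim\mathsf N(0,1),&\text{otherwise.}\end{cases}
$$

We write $Q\pi$ for the law of $Y$ when $X\sim\pi$. For laws $p,p'$ of observations, define

$$
\operatorname{ov}(p,p')=1-\mathrm{TV}(p,p'),\qquad \Delta(p)=\inf_\pi \mathrm{TV}(p,Q\pi),
$$

where $\pi$ ranges over all laws on $\mathbb R^d$. We use Pinsker's inequality and the Bretagnolle–Huber inequality $\operatorname{ov}(p,p')\ge\frac12e^{-D_{\rm KL}(p\|p')}$. All constants may depend on $Q$.

**Samplers.** A *sampler* is a Boolean circuit fed with random bits. Its size counts gates and wires, and it outputs numbers in binary fixed-point notation. A diffusion model run in finite precision is a sampler. When $\sigma>0$, a sampler of observations outputs a dyadic interval for each unmasked coordinate, and the value is understood to be uniform in that interval. This convention makes total variation meaningful.

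### 1.2 Related work

**Learning from corrupted data.** Ambient Diffusion (Daras et al., 2023) trains on further-corrupted observations. Modi et al. (2025) and Lu et al. (2025) develop iterative schemes close to DiffEM. Convergence of exact EM goes back to Cover (1984) and Csiszár and Tusnády (1984); see also Aubin-Frankowski et al. (2022). These works provide algorithms and upper bounds, whereas our lower bounds are not tied to an algorithm.

**Hardness of generative modeling.** Kearns et al. (1994) give cryptographic lower bounds for learning distributions from clean samples. Song (2024) and Montanari and Vu (2025) give computational obstructions to score estimation. The closest result is that of Gupta et al. (2024): if one-way functions exist, posterior sampling can be intractable for a prior with small score networks. Theorem 3 grants posterior sampling for free, and in Theorem 4 the true posterior is easy.

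Matching a list of low-order moments is NP-hard (Pitowsky, 1991; Kurkin et al., 2026). Corrupted samples reveal much more than such a list, so our reductions must simulate entire observations.

**Techniques from complexity and cryptography.** We use the arithmetization of Shamir (1992) and Shen (1992). Enforcing an interactive proof through consistent marginals, and solving the resulting linear program in polynomial space, are ideas from the study of non-signaling provers (Ito et al., 2009; Ito, 2010).

Our private proofs combine Chaum's (1988) secure sum with ideas from zero-knowledge PCPs and private circuits (Kilian et al., 1997; Ishai et al., 2003). Garg et al. (2015) obtain zero knowledge over noisy channels, and Duc et al. (2014) reduce noisy leakage to probing. Broadbent and Grilo (2022) use locally simulatable proofs to show hardness of a quantum marginal problem. We also use coset coding (Wyner, 1975) and leftover hashing (Impagliazzo et al., 1989).

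## 2 Expectation-Maximization as Nested Posterior Sampling

### 2.1 Prior approach: convergence of the exact iteration

Let $P_k(x\mid y)$ be the posterior under the prior $\pi_k$. With unlimited data and an exact M-step, DiffEM performs the update

$$
\pi_{k+1}(x)=\mathbb E_{Y\sim p}\,P_k(x\mid Y).\tag{1}
$$

The following bound is classical. We recall its proof in Appendix B.1.

**Lemma 1 (Exact EM).** *Let $Q$ be any channel between finite sets $\mathcal X$ and $\mathcal Y$ with positive entries, and let $\pi_0$ be uniform. Then*

$$
D_{\rm KL}(p\|Q\pi_K)\le\min_\pi D_{\rm KL}(p\|Q\pi)+\frac{\ln|\mathcal X|}{K}.
$$

### 2.2 Our approach: counting rounds of posterior sampling

A **$K$-round model** is a sequence of samplers $M_0,\dots,M_K$ in which $M_k$ may contain *posterior gates* for any $M_j$ with $j<k$. Such a gate splits the output of $M_j$ into a pair $(X,Y)$. On input $y$, it returns a fresh, exact sample of $X$ given $Y=y$, or zeros if $y$ has probability zero. The size of the model is the total size of its circuits, and its law is that of the output of $M_K$. A $0$-round model is an ordinary sampler.

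The iteration (1) is a $K$-round model. The circuit $M_{k+1}$ draws $Y\sim p$, applies the posterior gate of $M_k$ to obtain $X$, corrupts $X$ afresh to obtain $Y'$, and outputs $(X,Y')$. The last circuit outputs only $X$.

The definition allows much more than EM. A round may condition many times, on exponentially rare events, and with auxiliary channels of its choice. The circuits may contain training data and may be found with unlimited computation.

## 3 Complexity and Lower Bounds on Rounds

Call an observation law $p$ in dimension $d$ **$(c,C)$-realizable** if it has a sampler of size at most $d^C$ and

$$
\mathrm{TV}(p,Q\pi^\star)\le2^{-d^c}\quad\text{for some law }\pi^\star\text{ on }\{\pm1\}^d.
$$

Thus $p$ is an extremely accurate generative model of corrupted data. Polynomially many samples cannot distinguish it from $Q\pi^\star$.

**Theorem 2 (PSPACE-completeness).** *Given a sampler of size $s$ for $p$, it is PSPACE-complete to distinguish $\Delta(p)\le s^{-3}$ from $\Delta(p)\ge1/2$. Moreover, for every $\alpha\in(0,1)$ there are $c,C>0$ such that it is PSPACE-hard to distinguish the following cases:*

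1. *$p$ is $(c,C)$-realizable;*
2. *$\operatorname{ov}(p,Q\pi)\le2^{-d^{1-\alpha}}$ for every law $\pi$ on $\mathbb R^d$.*

*The reductions are deterministic and run in polynomial time.*

For $\rho=0$, this says that recognizing approximate Gaussian convolutions is PSPACE-complete. For $\sigma=0$, hardness already appears when one percent of the coordinates are masked.

**Number of rounds.** Let TQBF be the set of true quantified Boolean formulas. Our strongest round bound uses the following quantitative form of $\mathsf{PH}\ne\mathsf{PSPACE}$.

**Assumption 1.** *For some $\epsilon>0$, no alternating Turing machine decides TQBF on inputs of length $n$ with $O(n^\epsilon)$ alternations in time $2^{O(n^\epsilon)}$.*

**Theorem 3 (Rounds of posterior sampling).** *For every $\alpha\in(0,1)$ there are $c,C>0$ with the following properties.*

*(a) Let $p$ be $(c,C)$-realizable, with $d$ large, and let $K\ge1$. Exact EM, applied to a discretization of $Q$, is a $K$-round model of size $\operatorname{poly}(d,K)$ whose law satisfies*

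$$
\operatorname{ov}(p,Q\pi_K)\ge2^{-d/K-2},\qquad \mathrm{TV}(p,Q\pi_K)\le\sqrt{d/K}+o(1).
$$

*(b) Suppose $\mathsf{PH}\ne\mathsf{PSPACE}$. For all constants $K$ and $C'$, there are $(c,C)$-realizable laws $p$ in arbitrarily large dimension such that the law $\hat\pi$ of every $K$-round model of size at most $d^{C'}$ satisfies*

$$
\operatorname{ov}(p,Q\hat\pi)<2^{-d^{1-\alpha}}.
$$

*(c) Under Assumption 1, there is $c'>0$, independent of $C'$, such that (b) holds with $K=\lfloor d^{c'}\rfloor$.*

The lower bound implies $D_{\rm KL}(p\|Q\hat\pi)\ge(d^{1-\alpha}-1)\ln2$. Hence, under Assumption 1, the rate $d/K$ cannot be improved to $d/K^a$ for a sufficiently large constant $a$ by any polynomial-size scheme. The case $K=0$ of (b) is also informative: a corrupted distribution can have a small generative model even though no small clean model explains it.

**Hardness with an easy posterior.** Theorem 3 concerns an idealized M-step, and its hard instances have no small clean sampler. The next result covers the case in which the true distribution is simple.

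**Theorem 4 (An efficient true denoiser does not suffice).** *There are classes $\mathcal P_n$ of laws on hypercubes of dimension $\operatorname{poly}(n)$ such that, for large $n$ and every $\pi\in\mathcal P_n$:*

*(a) $\pi$ has a polynomial-size sampler, which can be computed in polynomial time from one clean sample.*

*(b) Given this sampler, any $\sigma_t\in(0,\infty]$ and any $\varepsilon\ge2^{-n/2}$, the law of $X$ given $(Y,X+\sigma_tZ)$ can be sampled with expected TV error $\varepsilon$ in $\operatorname{poly}(n,1/\varepsilon)$ real-arithmetic operations. Here $Z$ is an independent standard Gaussian vector.*

*(c) With probability $1-2^{-\Omega(n)}$, one corrupted sample determines $\pi$ within $\mathcal P_n$ and yields, in polynomial time, a sampler within TV distance $2^{-\Omega(n)}$ of $Q\pi$.*

*Nevertheless, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm, given corrupted samples from an arbitrary $\pi\in\mathcal P_n$, outputs with probability at least $1/2$ a sampler for a law $\hat\pi$ with $\mathrm{TV}(Q\hat\pi,Q\pi)\le0.9$.*

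Averaging the samples in (b) approximates the conditional denoiser $\mathbb E[X\mid X_t,Y]$ to any inverse-polynomial mean squared error. This is the function that DiffEM aims to learn.

**Proof overview.** We first turn a quantified formula into *views* $V_1(z),\dots,V_m(z)$ that can all be made uniform exactly when the formula is true. This is a corrupted-data problem for an artificial channel that displays exactly one view.

The main difficulty is to pass to a memoryless channel. If each view is displayed with probability $\delta$, then two are displayed with probability about $\delta^2$, and we have no efficient sampler for their joint law. We therefore take many copies of $z$ and add a pad of limited independence. The pad has enough entropy to hide the rare copies with two displayed views. It has too little to hide a bias in the many copies with one.

A coset code then makes $Q$ behave like an erasure channel on long symbols. Finally, a proof attached to the clean sample forces it to have the intended form, while leaking almost nothing through $Q$.

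**Limitations.** The hard distributions are synthetic, and the exponent $c'$ does not match the upper bound. The error $2^{-d^c}$ cannot be removed from Theorem 3(b) for pure masking: if $p=Q\pi^\star$ exactly, conditioning on the absence of masks recovers $\pi^\star$ in one round.

## A Ingredients of the Reductions

Throughout, $n$ is sufficiently large. A law is *efficiently samplable* if, for every $t$, a sampler within TV distance $2^{-t}$ can be constructed in time $\operatorname{poly}(n,t)$.

### A.1 The channel on binary inputs

Identify a bit $b$ with the input $(-1)^b$. On such inputs, $Q$ is equivalent to a channel that reports a pair $(\theta,b\oplus e)$. Here $\theta\in[0,1/2]$ is independent of $b$, and $e\sim\mathrm{Ber}(\theta)$.

For a masked coordinate, take $\theta=1/2$ and report a fresh random bit. Otherwise, report the sign of $Y_i$, with $\theta=0$ if $\sigma=0$ and $\theta=(1+e^{2|Y_i|/\sigma^2})^{-1}$ if $\sigma>0$. Any test that uses the fresh random bits can be replaced by its average over them.

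We will also generate this channel in a second way. Draw $\theta$ and raise a *flag* with probability $1-2\theta$. Report $b$ if the flag is raised, and a uniform bit otherwise. Flags are independent of the input and have probability

$$
\beta=\mathbb E[1-2\theta]\in(0,1).
$$

### A.2 Uniform views

**Lemma 5.** *From a quantified Boolean formula $\varphi$, one can compute in polynomial time an integer $n\ge|\varphi|$, an integer $1/\gamma\le\operatorname{poly}(n)$, and circuits $V_1,\dots,V_m$ mapping a string $z$ to $\{0,1\}^n$, such that:*

*(a) If $\varphi$ is true, some law of $z$ makes each $V_i(z)$ uniform.*

*(b) If $\varphi$ is false, there are functions $\phi_i:\{0,1\}^n\to[-1,1]$, each with mean zero under the uniform law, such that $\frac1m\sum_i\phi_i(V_i(z))\ge\gamma$ for every $z$.*

*Proof.* We use the following form of arithmetization (Shamir, 1992; Shen, 1992). Over any finite field $\mathbb F$, a formula with $\nu$ variables defines polynomials $f_0,\dots,f_{J-1}$ on $\mathbb F^\nu$ of individual degree at most $D$, where $J,D\le\operatorname{poly}(|\varphi|)$. The polynomial $f_0$ can be evaluated efficiently, and $f_{J-1}$ is the constant truth value of $\varphi$. For $j\ge1$,

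$$
f_j(u)=\mathrm{op}_j(u,a_0,a_1),
$$

where $a_b$ is the value of $f_{j-1}$ at $u$ with coordinate $i_j$ set to $b$. The index $i_j$ and the operation are efficiently computable. The operation is $a_0a_1$, or $a_0+a_1-a_0a_1$, or $(1-u_{i_j})a_0+u_{i_j}a_1$.

By repeating the third operation, assume that $J\ge2$ is a power of two. Let $q=|\mathbb F|$ be the least power of two with $q\ge2DJ$. Layers are indexed modulo $J$.

*Claims.* The string $z$ contains a layer $j$, a point $u\in\mathbb F^\nu$, a univariate polynomial $g$ of degree at most $D$, and spare bits. It makes one *head claim*, $f_j(u)=a$. It also makes a *tail claim*, $f_{j-1}(u^r)=a^r$, for each $r\in\mathbb F$. These are defined by

$$
\begin{array}{llll}
j\ge1:&a=\mathrm{op}_j(u,g(0),g(1)),&u^r=u+re_{i_j},&a^r=g(u_{i_j}+r),\\
j=0:&a=f_0(u),&u^r=u,&a^r=1.
\end{array}
$$

*Views.* One view outputs $j$. For each $(b,r,c)\in\{0,1\}\times\mathbb F\times\mathbb F$, another view outputs

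$$
\begin{cases}(j,\ u,\ \mathbf 1[a=c])&\text{if }j\equiv b\pmod2,\\ (j-1,\ u^r,\ \mathbf 1[a^r\ne c])&\text{otherwise.}\end{cases}
$$

This view takes values in a set of size $Jq^\nu$, a power of two. Append spare bits of $z$ to give all views a common length $n$.

*True formulas.* Choose $j$, $u$ and the spare bits uniformly. For $j\ge1$, let $g$ be the restriction of $f_{j-1}$ to the line through $u$ in direction $i_j$. All claims are then true. In view $(b,r,c)$, each possible pair $(j',u')$ arises from a head claim and from a tail claim with equal probability, and the two give opposite final bits. Hence every view is uniform.

*False formulas.* Fix any law of $z$, and let $\eta$ be the largest TV distance of a view from uniform. Let $h_j$ be the probability of being in layer $j$ with a false head claim. Define $t_{j,r}$ likewise for tail claim $r$.

In view $(j\bmod2,r,c)$, consider the event $\{(j,u,1):f_j(u)=c\}$. Summed over $c$, the probabilities of these events equal

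$$
\Pr[\text{layer }j]-h_j+t_{j+1,r}.
$$

For uniform views the sum would be $1/J$. Since $\Pr[\text{layer }j]\ge1/J-\eta$, we obtain

$$
t_{j+1,r}\le h_j+(q+1)\eta.\tag{2}
$$

If a head claim in layer $j\ge1$ is false, then $g$ differs from the true restriction, so at least $q-D$ tail claims are false. Averaging (2) over $r$ gives

$$
(1-D/q)h_j\le h_{j-1}+(q+1)\eta.
$$

As $h_0=0$ and $(1-D/q)^{-J}\le2$, we have $h_{J-1}\le2(J-1)(q+1)\eta$. All tail claims in layer $0$ are false, so (2) yields

$$
1/J-\eta\le t_{0,r}\le(2J-1)(q+1)\eta.
$$

Therefore $\eta\ge1/(4J^2q)$.

For every law of $z$, the average TV distance of the views from uniform is thus at least $\gamma=1/(4J^2qm)$. By the minimax theorem, one tuple of $[0,1]$-valued tests achieves this average advantage against every $z$. Centering the tests gives (b). ∎

### A.3 Erasing long symbols

For a binary matrix $H$ with $n+r$ rows, say that $x$ *encodes* $\xi\in\mathbb F_2^n$ if $Hx=(\xi,0)$. Write $H_1$ for its first $n$ rows and $H_2$ for the rest.

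**Lemma 6.** *Let $1/\operatorname{poly}(n)\le\delta\le1/4$. One can compute $L,r\le\operatorname{poly}(n)$ for which the following holds with some $\delta_-,\delta_+\in[\delta/2,2\delta]$. All but a $3\cdot2^{-n}$ fraction of matrices $H\in\mathbb F_2^{(n+r)\times L}$ are* good*, meaning that they have full row rank and satisfy:*

*(a) There is a decoder which, for every $x$ encoding $\xi$, maps the observation of $x$ to a law within TV distance $2^{-n}$ of "$\xi$ with probability $\delta_-$, and $\bot$ otherwise."*

*(b) If $x$ is a uniform encoding of $\xi$, its observation has a law within TV distance $2^{-n}$ of $(1-\delta_+)\lambda_\bot+\delta_+\lambda_\xi$, for probability laws $\lambda_\xi$ and a law $\lambda_\bot$ that does not depend on $\xi$.*

*Proof.* For the noise $(\theta,e)$ on $L$ coordinates, put $\imath(e)=-\log_2\Pr[e\mid\theta]$. This is a sum of $L$ i.i.d. variables with mean $h\in(0,1)$ and finite third moment. Their variance $v$ is positive. Indeed, either $0<\theta<1/2$ with positive probability, or $\theta$ takes both values $0$ and $1/2$.

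Let $L=\lceil C_0(n/\delta)^2\rceil$, and let $r$ be an integer within distance $1$ of the $\delta$-quantile of $\mathsf N(Lh,Lv)$. Set

$$
\delta_-=\Pr[\imath\le r-2n],\qquad\delta_+=\Pr[\imath<r+5n].
$$

By Berry–Esseen, both equal $\delta+O(n/\sqrt L)$, so both lie in $[\delta/2,2\delta]$ for a large constant $C_0$. Also $0<r<L-2n$. A uniform $H$ therefore has full row rank except with probability $2^{-n}$.

(a) Given $(\theta,y)$, the decoder looks for a unique $e'$ with $\imath(e')\le r-2n$ and $H_2e'=H_2y$. It returns $H_1(y+e')$ if there is one, and $\bot$ otherwise.

There are at most $2^{r-2n}$ vectors with $\imath(e')\le r-2n$. Averaged over $H$, the probability that one of them other than $e$ satisfies $H_2e'=H_2e$ is at most $2^{-2n}$. By Markov's inequality, it is at most $2^{-n}$ for all but a $2^{-n}$ fraction of matrices. This event does not depend on $x$. Outside it, the decoder returns $\xi$ when $\imath(e)\le r-2n$, and $\bot$ otherwise.

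(b) Let $\kappa_\theta$ be the conditional law of $e$ restricted to $\{\imath\ge r+5n\}$, with total mass $|\kappa_\theta|$. Let $U$ be uniform on $\mathbb F_2^{n+r}$. Distinct vectors collide under a uniform $H$ with probability $2^{-n-r}$, so Cauchy–Schwarz gives

$$
\mathbb E_H\big\|H_\#\kappa_\theta-|\kappa_\theta|U\big\|_1\le\Big(2^{n+r}\sum_e\kappa_\theta(e)^2\Big)^{1/2}\le2^{-2n}.
$$

For all but a $2^{-n}$ fraction of matrices, the average of this norm over $\theta$ is at most $2^{-n}$.

For uniform $x$ encoding $\xi$, the vector $y=x+e$ is uniform subject to $Hy=(\xi,0)+He$. Thus, on $\{\imath\ge r+5n\}$, the observation is within $2^{-n}$ of a measure under which $y$ is uniform given $\theta$. That measure has mass $1-\delta_+$ and does not depend on $\xi$. The complementary event defines $\lambda_\xi$. ∎

### A.4 Hiding pairs of views

**Lemma 7.** *From $\varphi$, one can construct in polynomial time a circuit $\mathcal C(x,w)$ and an efficiently samplable law $\mu$ on binary strings $x$. Call $x$* valid *if $\mathcal C(x,w)=1$ for some $w$, and let $Y\sim Q(\cdot\mid x)$.*

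*(a) If $\varphi$ is true, there is a law $\mu^\star$ on valid strings such that, for every set $B$ of at most $2n$ positions, the laws of $(Y,x_B)$ under $\mu$ and $\mu^\star$ are within TV distance $\operatorname{poly}(n)2^{-n}$.*

*(b) If $\varphi$ is false, there is a $[0,1]$-valued test $T$ with $\mathbb E[T(Y)\mid x]\ge0.9$ for every valid $x$, and $\mathbb E\,T(Y)\le0.1$ under $\mu$.*

*Proof.* Take the views of Lemma 5 and set

$$
\delta=\frac{\gamma^2}{300m^2n},\qquad N=\frac{n}{(m\delta)^2},\qquad k=14mn.
$$

Identify $\{0,1\}^n$ with the field $\mathbb F_{2^n}$, and fix distinct field elements $\tau_{j,i}$ for $j\le N$ and $i\le m$.

The string $x$ contains a matrix $H$ as in Lemma 6, followed by an $N\times m$ array of blocks of length $L$. Each bit of $H$ is repeated $O(n)$ times, so that majority vote recovers it from $Y$ except with probability $2^{-n}$. The string is valid if the repetitions agree and there are $z_1,\dots,z_N$ and a polynomial $P$ of degree less than $k$ such that block $(j,i)$ encodes

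$$
\xi_{j,i}=V_i(z_j)+P(\tau_{j,i}).\tag{3}
$$

Under $\mu$, the matrix $H$ is uniform among those of full row rank, the symbols $\xi_{j,i}$ are independent and uniform, and the blocks are independent uniform encodings.

(a) Define $\mu^\star$ in the same way, but take the symbols from (3), with $P$ uniform and the $z_j$ drawn independently from the law in Lemma 5(a).

Condition on a good $H$. By Lemma 6(b), up to error $Nm2^{-n}$, the pair $(Y,x_B)$ can be generated from the symbols in a random set $\mathcal R$. This set contains the blocks that meet $B$, and contains each other block independently with probability $\delta_+$. The generating procedure is the same under $\mu$ and $\mu^\star$.

Call a row *crowded* if it meets $B$ or contains at least two elements of $\mathcal R$. At most $2n$ rows meet $B$. Each other row is crowded independently with probability at most $2m^2\delta^2$, so the expected number of these is at most $2n$. By a Chernoff bound, except with probability $2^{-12n}$ there are at most $14n$ crowded rows. They then contain at most $k$ symbols.

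Fix such an $\mathcal R$, and condition on the $z_j$ of the crowded rows. Their symbols are jointly uniform, because the values of $P$ are $k$-wise independent. Now also condition on $P$. Each remaining symbol in $\mathcal R$ uses its own $z_j$, so these symbols are independent and uniform. Thus $\xi_{\mathcal R}$ is exactly uniform under $\mu^\star$, as it is under $\mu$.

(b) The test recovers $H$ by majority vote and outputs $1$ if the result is not good. Otherwise, it applies the decoder of Lemma 6(a) to every block, obtaining symbols on a set $\mathcal R$. Put $W=\delta_-Nm$, so that $\gamma^2W\ge150mn^2$. The test outputs $1$ if some polynomial $P$ of degree less than $k$ satisfies

$$
\sum_{(j,i)\in\mathcal R}\phi_i\big(\xi_{j,i}-P(\tau_{j,i})\big)\ge\gamma W/2.\tag{4}
$$

Up to error $\operatorname{poly}(n)2^{-n}$, we may assume that $H$ is recovered correctly and that, for good $H$, each symbol is revealed independently with probability $\delta_-$.

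For valid $x$ with good $H$, use the polynomial in (3). The sum in (4) has mean at least $\gamma W$ and variance at most $W$. By Chebyshev's inequality, (4) fails with probability at most $4/(\gamma^2W)<0.03$.

Under $\mu$, the matrix is good except with probability $3\cdot2^{-n}$. For each fixed $P$, the sum consists of independent centered terms bounded by $1$, with total variance at most $W$. Bernstein's inequality bounds the probability of (4) by

$$
e^{-\gamma^2W/10}\le e^{-15mn^2}.
$$

There are only $2^{nk}=2^{14mn^2}$ polynomials, so a union bound completes the proof. ∎

### A.5 Private proofs through the channel

**Lemma 8.** *From a circuit $\mathcal C(x,w)$ of size $\operatorname{poly}(n)$, one can construct an efficient randomized encoder $\mathrm{Enc}(x,w)\in\{0,1\}^{d_0}$ whose output begins with $x$, a polynomial-time notion of* well-formed *string, and an efficiently samplable observation law $\mathsf S(x)$. They have the following properties.*

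*(a) If $\mathcal C(x,w)=1$, then $\mathrm{Enc}(x,w)$ is well-formed, and its corruption is within TV distance $2^{-n}$ of $\mathsf S(x)$. From any well-formed string beginning with $x$, one can efficiently compute $w$ with $\mathcal C(x,w)=1$.*

*(b) A sample of $\mathsf S(x)$ begins with $Y\sim Q(\cdot\mid x)$. It can be generated from $(Y,x_B)$, where $B$ is a random set of at most $2n$ positions, drawn independently of $x$ and $Y$. Up to sign, each coordinate has the law produced by $Q$ on input $1$.*

*(c) There is a function $G$ with $\|G\|_\infty\le\operatorname{poly}(n)$ whose mean on the corruption of a binary string is $0$ if the string is well-formed, and at least $1$ otherwise. For every $x$, valid or not, $|\mathbb E_{\mathsf S(x)}G|\le\operatorname{poly}(n)2^{-n}$.*

*Proof.* **Step 1: local constraints.** Add the values of the internal gates to $w$. The condition $\mathcal C(x,w)=1$ becomes a system of quadratic equations over $\mathbb F_2$. Split each bit of $w$ into $2n+1$ shares, uniform subject to summing to that bit. Each equation takes the form $\sum_lt_l=0$, where each $t_l$ is a monomial of degree at most two in the shares and in $x$. Add zero terms so that each equation has more than $n$ terms, and call each term a *node*.

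Within each equation, draw a uniform bit $c_{ll'}$ for every unordered pair of nodes. Node $l$ computes

$$
v_l=t_l+\sum_{l'\ne l}c_{ll'}
$$

by running sums that start from $t_l$. Finally, add the $v_l$ by running sums.

The *proof* $\omega\in\{0,1\}^M$ lists all shares, pair bits and running sums. The constraints require that each node starts from $t_l$, that all sums are computed correctly, and that each final total is zero. Each constraint involves at most three bits of $(x,\omega)$.

Since $\sum_lv_l=\sum_lt_l$, a correct witness satisfies all constraints. Conversely, if all constraints hold, adding the shares gives a witness.

**Step 2: local simulation.** For arbitrary $x$ and $w$, choose one node $l^\star$ in each equation and start its running sum from $t_{l^\star}+\sum_lt_l$. All constraints then hold, except possibly the starting constraints of the chosen nodes. If $w$ is a correct witness, this modification changes nothing.

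Assign each running sum at a node to that node, and each pair bit to one fixed endpoint. A set $I$ of at most $n$ proof positions *touches* the nodes to which its bits are assigned. Every equation has an untouched node.

We claim that, if the chosen nodes are untouched, the law of $\omega_I$ depends neither on $w$ nor on the choice of nodes. It depends on $x$ only through a set $B(I)$ of at most $2n$ positions.

Indeed, $\omega_I$ is determined by four things: the shares in $I$, the terms at touched nodes, the pair bits incident to touched nodes, and the $v_l$. The first two involve at most $2n$ bits of $x$ and at most $2n$ shares, and those shares are independent and uniform. The pair bits are also independent and uniform. Given all this, the $v_l$ at touched nodes are determined. The pair bits between untouched nodes add a uniform even-weight vector to the remaining $v_l$. Those are therefore uniform subject to the total being zero, which proves the claim.

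Call this law $\mathrm{Sim}_I(x)$. It is efficiently samplable by taking $w=0$. The claim shows that these laws are consistent under restriction of $I$. Moreover, $\mathrm{Sim}_I(x)$ satisfies every constraint whose proof bits all lie in $I$. The argument is unchanged if the proof also contains duplicates of some of its bits, since reading a duplicate amounts to reading the original.

**Step 3: encoding.** Choose $\ell=O(\log M)$ with $\beta^\ell\le1/(2M)$. Replace each proof bit by a *gadget* of $\ell$ bits, uniform subject to having that parity. The encoder outputs $x$ followed by the gadgets. A string is well-formed if $x$ and its gadget parities satisfy all constraints.

To sample $\mathsf S(x)$, first corrupt $x$. Then draw the values $\theta$ and the flags for all gadget coordinates. Let $I$ be the set of gadgets whose flags are all raised. If $|I|\le n$, draw $\omega_I\sim\mathrm{Sim}_I(x)$ and set the other proof bits to zero. Otherwise, set $\omega=0$. Generate the gadgets, and produce their observations using the chosen $\theta$ and flags.

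The observation of a gadget outside $I$ is independent of its parity, and

$$
\Pr[|I|>n]\le(M\beta^\ell)^{n+1}\le2^{-n}.
$$

This proves (a) and (b).

**Step 4: testing.** Write the violation indicator of each constraint as a multilinear polynomial in the signs of its bits. For a bit of $x$, substitute its observed sign divided by $\beta$. For a proof bit, substitute the product of the observed gadget signs divided by $\beta^\ell$. Let $G$ be the sum over all constraints.

These estimates are independent and unbiased on any fixed binary input. Hence the mean of $G$ is the number of violated constraints. Also, $\|G\|_\infty\le\operatorname{poly}(n)$ because $\beta^{-3\ell}\le\operatorname{poly}(n)$.

Under $\mathsf S(x)$, a monomial has conditional mean zero unless all its flags are raised. If they are raised and $|I|\le n$, consistency shows that its product of signs has the mean prescribed by $\mathrm{Sim}$. The powers of $\beta$ cancel the probability of the flags. Thus, up to $\operatorname{poly}(n)2^{-n}$, each constraint contributes its probability of violation under $\mathrm{Sim}$, which is zero. ∎

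### A.6 Real inputs and amplification

**Lemma 9.** *Let $p_0$ be an observation law in dimension $d_0\le\operatorname{poly}(n)$. Suppose that, up to sign, each coordinate has the law produced by $Q$ on input $1$. Let $\mathcal B\subseteq\{\pm1\}^{d_0}$, and suppose a function $F$ satisfies*

$$
\|F\|_\infty\le\operatorname{poly}(n),\qquad\mathbb E_{p_0}F\le0.2,\qquad\mathbb E[F(Y)\mid X]\ge0.9\quad\text{for }X\in\mathcal B.
$$

*Then, for every $R$, there is an event $E$ with $p_0^{\otimes R}(E)\le e^{-R/\operatorname{poly}(n)}$ and*

$$
Q(E\mid X)\ge1-e^{-R/\operatorname{poly}(n)}
$$

*for every $X\in\mathbb R^{d_0R}$ whose $R$ blocks all have sign patterns in $\mathcal B$.*

*Proof.* We first find a bounded even function $\psi$ of one observed coordinate such that $g(x)=\mathbb E[\psi(Y)\mid x]$ is nonnegative, vanishes at $\pm1$, and satisfies

$$
\mathrm{TV}\big(Q(\cdot\mid x),Q(\cdot\mid\operatorname{sign}x)\big)\le C_1\sqrt{g(x)}.\tag{5}
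$$

Put $\psi(*)=0$. If $\sigma=0$, take $\psi(y)=\mathbf 1[y\ne\pm1]$.

If $\sigma>0$, let

$$
g_0(x)=1-(1+\zeta)e^{-\zeta},\qquad\zeta=\frac{x^2-1}{4\sigma^2}.
$$

This function is nonnegative, has nondegenerate zeros exactly at $\pm1$, and tends to $1$ at infinity. It is therefore at least a constant times $\min\{1,(x-\operatorname{sign}x)^2\}$.

Convolution with $\mathsf N(0,\sigma^2)$ maps the span of $e^{-y^2/2\sigma^2}$ and $y^2e^{-y^2/2\sigma^2}$ onto the span of $e^{-x^2/4\sigma^2}$ and $x^2e^{-x^2/4\sigma^2}$. So $g_0$ is the convolution of a bounded even function $\psi$ with $\mathsf N(0,\sigma^2)$. Then $g=(1-\rho)g_0$, and (5) follows.

Set $\Lambda=10d_0C_1^2\|F\|_\infty^2$ and $F'=F+\Lambda\sum_i\psi(Y_i)$. By (5) and the AM–GM inequality, replacing a block $X$ by its sign pattern changes the mean of $F$ by at most

$$
2C_1\|F\|_\infty\sum_i\sqrt{g(X_i)}\le0.1+\Lambda\sum_ig(X_i).
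$$

Thus $\mathbb E[F'\mid X]\ge0.8$ whenever the sign pattern lies in $\mathcal B$, while $\mathbb E_{p_0}F'\le0.2$.

Let $E$ be the event that the average of $F'$ over the $R$ blocks is at least $1/2$. The observed blocks are independent both under $p_0^{\otimes R}$ and given $X$. Hoeffding's inequality gives both bounds. ∎

## B Proofs from Sections 2 and 3

### B.1 Proof of Lemma 1

Write $p_k=Q\pi_k$. Let $\pi^\circ$ be a minimizer and put $p^\circ=Q\pi^\circ$. Optimality gives $\sum_yQ(y\mid x)p(y)/p^\circ(y)=1$ on the support of $\pi^\circ$. For such $x$, Jensen's inequality yields

$$
\ln\frac{\pi_{k+1}(x)}{\pi_k(x)}=\ln\sum_yQ(y\mid x)\frac{p(y)}{p_k(y)}\ge\sum_yQ(y\mid x)\frac{p(y)}{p^\circ(y)}\ln\frac{p^\circ(y)}{p_k(y)}.
$$

Averaging over $\pi^\circ$ and summing over $k<K$, we get

$$
\sum_{k<K}\big[D_{\rm KL}(p\|p_k)-D_{\rm KL}(p\|p^\circ)\big]\le D_{\rm KL}(\pi^\circ\|\pi_0)\le\ln|\mathcal X|.
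$$

The terms $D_{\rm KL}(p\|p_k)$ are nonincreasing by the usual monotonicity of EM. ∎

### B.2 Discretization

Let $p$ have a sampler of size $s$, and take $b\ge s$. Let $\mathcal X_b$ be the grid of spacing $2^{-b}$ in $[-2^{b+1},2^{b+1}]^d$.

Record an observation as a string of $O(db)$ bits. Keep the masks, round other values down to multiples of $2^{-b}$, and use an overflow symbol outside $[-2^b,2^b]$. Let $\bar p$ be the recorded law of $p$. Let $\bar Q$ be a circuit of size $\operatorname{poly}(b)$ that samples the recorded output of $Q$ on $\mathcal X_b$ to TV error $O(d2^{-b})$. We let it output a uniform string with probability $2^{-b}$, so that $\bar Q(y\mid x)\ge2^{-O(db)}$.

For every $\pi$ on $\mathcal X_b$,

$$
\big|\mathrm{TV}(\bar p,\bar Q\pi)-\mathrm{TV}(p,Q\pi)\big|=O(d2^{-b}).\tag{6}
$$

For $\sigma=0$ this is immediate. For $\sigma>0$, the density of $p$ is constant on cells and has no overflow, while a Gaussian density is within $O(2^{-b})$ in $L^1$ of its cell averages.

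Restricting $\pi$ to $\mathcal X_b$ also changes $\Delta(p)$ by only $O(d2^{-b})$. For $\sigma>0$, clip and round the latent coordinates. Clipping affects only observations that overflow with overwhelming probability, and rounding shifts each Gaussian by at most $2^{-b}$. For $\sigma=0$, replace every off-grid value by $2^{b+1}$. This is a post-processing of the observation that fixes $p$.

Finally, the inequality $u\ln(u/v)\le(u-v)(1+\ln(u/v))$ for $u\ge v>0$ gives

$$
D_{\rm KL}(\bar p\|\bar Q\pi)\le O(db)\,\mathrm{TV}(\bar p,\bar Q\pi).\tag{7}
$$

### B.3 Proof of Theorem 2

**Hardness.** Given $\varphi$, take $\mathcal C$ and $\mu$ from Lemma 7, and apply Lemma 8 to $\mathcal C$. Define

$$
p_0=\mathbb E_{x\sim\mu}\,\mathsf S(x).
$$

This law is efficiently samplable whether or not $\varphi$ is true.

Suppose $\varphi$ is true. Draw $x\sim\mu^\star$ together with its witness $w$, and let $\pi_0^\star$ be the law of $\mathrm{Enc}(x,w)$. By Lemma 8(a), $Q\pi_0^\star$ is within $2^{-n}$ of $\mathbb E_{\mu^\star}\mathsf S(x)$. By Lemmas 8(b) and 7(a), the latter is within $\operatorname{poly}(n)2^{-n}$ of $p_0$.

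Suppose $\varphi$ is false. Put $F=T+G$, with $T$ applied to the first part of the observation. Then $\mathbb E_{p_0}F\le0.2$. A well-formed binary input has a valid first part, so the mean of $F$ is at least $0.9$. On every other binary input, its mean is at least $1$. Lemma 9 therefore applies with $\mathcal B=\{\pm1\}^{d_0}$, and gives

$$
\operatorname{ov}(p_0^{\otimes R},Q\pi)\le2e^{-R/\operatorname{poly}(n)}\quad\text{for every }\pi.
$$

Let $d=Rd_0$. Choose $R=n^a$, with the constant $a$ so large that this bound is at most $\frac12 2^{-d^{1-\alpha}}$. The reduction outputs a sampler for a law $p$ within TV distance $2^{-2d}$ of $p_0^{\otimes R}$.

If $\varphi$ is false, case 2 of the theorem holds. If $\varphi$ is true, then

$$
\mathrm{TV}\big(p,Q(\pi_0^\star)^{\otimes R}\big)\le\operatorname{poly}(n)2^{-n}\le2^{-d^c}
$$

for some $c>0$. The sampler has size at most $d^C$ for some $C$, so case 1 holds. For large $n$, these cases imply $\Delta(p)\ge1/2$ and $\Delta(p)\le s^{-3}$, respectively.

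**Membership.** Discretize with $b=s$, and run (1) for $K=\lceil100\ln|\mathcal X_b|\rceil$ rounds from the uniform prior.

If $\Delta(p)\le s^{-3}$, then (7) gives $\min_\pi D_{\rm KL}(\bar p\|\bar Q\pi)=O(1/s)$. Lemma 1 and Pinsker's inequality give $\mathrm{TV}(\bar p,\bar Q\pi_K)\le0.1$ for large $s$. If $\Delta(p)\ge1/2$, this distance is at least $0.4$ by (6).

It remains to compute the distance in polynomial space. The probabilities of $\bar p$ and $\bar Q$ are computable by enumerating random bits. Evaluate $\pi_K$ recursively from

$$
\pi_{k+1}(x)=\pi_k(x)\sum_y\frac{\bar Q(y\mid x)\,\bar p(y)}{\sum_{x'}\bar Q(y\mid x')\pi_k(x')}.
$$

The recursion has depth $K=\operatorname{poly}(s)$, and each sum needs polynomial space. Every $\pi_k(x)$ is at least $2^{-\operatorname{poly}(s)}$. Each level at most doubles the error in the logarithms, apart from its own rounding. Polynomially many bits of precision therefore suffice. ∎

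### B.4 Proof of Theorem 3

Take $c,C$ from Theorem 2, applied with $\alpha/2$.

**Part (a).** Discretize with $b=s+2d$, and run EM on the latent space $\{\pm1\}^d$ from the uniform prior. By realizability, (6), (7) and Lemma 1,

$$
D_{\rm KL}(\bar p\|\bar Q\pi_K)\le\frac{d\ln2}{K}+o(1).
$$

Apply the Bretagnolle–Huber and Pinsker inequalities, and then (6). Section 2.2 gives the representation as a $K$-round model.

**Approximating a model.** We use Stockmeyer's (1985) theorem in its relativized form. Given an oracle circuit computing nonnegative binary weights $W(\omega)$, the sum $\sum_\omega W(\omega)$ can be approximated within a factor $e^{\pm\varepsilon}$, deterministically, in time polynomial in the circuit size and $1/\varepsilon$. The algorithm uses a $\Sigma_2$ oracle relative to the oracle of the circuit. The weighted statement follows from the counting statement by scaling the weights to integers and counting pairs $(\omega,i)$ with $0\le i<W(\omega)$.

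Consider a $K$-round model of size $S\ge2$. By induction, every nonzero output probability of $M_k$ is at least $2^{-S^{k+1}}$. Put $\varepsilon_k=(20S)^{k-K-1}$. We construct a function $A_k$ that approximates, within a factor $e^{\pm\varepsilon_k}$, the probability that the output of $M_k$ agrees with a given partial assignment.

That probability is a sum over all assignments to the random bits and posterior gates of $M_k$. The weight of an assignment is a product of at most $S$ factors. Each factor is $0$, $1/2$, $1$, or a ratio of two such probabilities for an earlier circuit. Multiplicative approximations identify zero probabilities exactly.

Using $A_0,\dots,A_{k-1}$, we therefore approximate each weight within a factor $e^{\pm2S\varepsilon_{k-1}}=e^{\pm\varepsilon_k/10}$. Round it to $S^{O(K+1)}$ bits, and apply Stockmeyer's theorem with error $\varepsilon_k/2$. This defines $A_k$.

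Each level runs in time $S^{O(K+1)}$, adds a constant number of nondeterministic oracle layers, and queries earlier functions $A_j$ only on inputs of length $\operatorname{poly}(S)$. To simulate these layers by alternation, guess the oracle answers, universally select one, and verify it recursively. Running times add across layers. The simulation thus uses $O(K+1)$ alternations and time $S^{O(K+1)}$.

**Parts (b) and (c).** Suppose that, in all sufficiently large dimensions, every realizable $p$ has a $K$-round model of size at most $d^{C'}$ with overlap at least $2^{-d^{1-\alpha}}$. We decide TQBF as follows.

Given $\varphi$, construct $p$ by Theorem 2 and existentially guess such a model, with law $\hat\pi$. Discretize with $b=s+d^{C'}+2d$, so that $\hat\pi$ is supported on $\mathcal X_b$. Appending $\bar Q$ to the model gives a $K$-round model for $\bar Q\hat\pi$. The construction above, followed by one more use of Stockmeyer's theorem, approximates

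$$
\operatorname{ov}(\bar p,\bar Q\hat\pi)=\sum_y\min\{\bar p(y),\bar Q\hat\pi(y)\}
$$

within a factor $3/2$. Accept if the estimate is at least $\frac12 2^{-d^{1-\alpha}}$.

If $\varphi$ is true, some guess is accepted, by (6). If it is false, every guess has overlap at most $2^{-d^{1-\alpha/2}}+O(d2^{-b})$ and is rejected. The machine uses $O(K+1)$ alternations and time $d^{O(K+1)}$.

For constant $K$, this gives $\mathsf{PSPACE}\subseteq\mathsf{PH}$ and proves (b).

For (c), we have $d\le|\varphi|^{a'}$ for a constant $a'$. Take $c'=\epsilon/(2a')$. With $K=\lfloor d^{c'}\rfloor$, the machine uses $O(|\varphi|^{\epsilon/2})$ alternations and time $2^{O(|\varphi|^{\epsilon/2}\log|\varphi|)}$. This contradicts Assumption 1. ∎

### B.5 Proof of Theorem 4

**The class.** Let $\varphi$ be a 3-CNF formula described by $n$ bits, with exactly one satisfying assignment $w$. Let $x_\varphi$ repeat each description bit $O(n)$ times. Apply Lemma 8 to the circuit which checks that $x=x_\varphi$ and that $w$ satisfies $\varphi$.

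In the proof string, call the pair bits and the first $2n$ shares of each variable *free*. They are independent and uniform. Together with $\varphi$ and $w$, they determine all other proof bits, which we call *derived*. Let $M_0$ be the number of proof bits. Before forming gadgets, duplicate each free bit so that it appears $4nM_0^2$ times, as permitted in Step 2 of Lemma 8.

Let $\pi_0$ be the law of $\mathrm{Enc}(x_\varphi,w)$. Apply Lemma 9 with $p_0=Q\pi_0$, $F=G$, and $\mathcal B$ the set of strings that are not well-formed. Choose $R=\operatorname{poly}(n)$ so that both error probabilities are at most $0.01$. The class $\mathcal P_n$ consists of the resulting laws $\pi=\pi_0^{\otimes R}$.

**Parts (a) and (c).** A clean sample reveals $\varphi$ directly, and reveals $w$ by adding shares. A corrupted sample reveals $\varphi$ by majority vote, except with probability $2^{-\Omega(n)}$. The formula determines $\pi$, and $\mathsf S(x_\varphi)^{\otimes R}$ is within TV distance $R2^{-n}$ of $Q\pi$.

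**Part (b).** The argument separates two noise scales, as in Gupta et al. (2024). The $R$ blocks are independent, so consider one of them. Let $o_j$ be the part of $(Y,X+\sigma_tZ)$ belonging to gadget $j$. Its likelihood $\mathcal L(o_j\mid b)$ for parity $b$ is computable by dynamic programming. Let $a$ be the TV distance between $\mathcal L(\cdot\mid0)$ and $\mathcal L(\cdot\mid1)$.

Propose each free bit from its posterior given only its own gadgets, and compute the derived bits $\omega_j$. Accept with probability

$$
\prod_{j\text{ derived}}\frac{\mathcal L(o_j\mid\omega_j)}{\max_b\mathcal L(o_j\mid b)}.
$$

Stop at the first acceptance, or after $T_0=\lceil4R/\varepsilon\rceil$ proposals, and keep the last proposal. Given the proof bits, sample each gadget exactly by dynamic programming.

Suppose $a\le1/M_0$. An accepted proposal is an exact posterior sample. If $A$ is the acceptance probability given the observations, then

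$$
\mathbb E[1/A]\le\prod_{j\text{ derived}}\int\max_b\mathcal L(o_j\mid b)\,do_j\le(1+a)^{M_0}\le e.
$$

Since $(1-A)^{T_0}\le1/(AT_0)$, the expected TV error is at most $e/T_0$.

Suppose instead that $a>1/M_0$. The Bhattacharyya bound shows that a proposed free bit differs from its true value with probability at most

$$
(1-a^2)^{2nM_0^2}\le e^{-2n}.
$$

Thus all proposals equal the true free bits except with probability $T_0M_0e^{-2n}$. An exact posterior sample errs with at most twice the probability of any estimator. The expected TV error is therefore at most $(T_0+2)M_0e^{-2n}$.

In both cases, the total error over the $R$ blocks is at most $\varepsilon$.

**Hardness.** Suppose the learner exists. Given a uniquely satisfiable $\varphi$, feed it samples from $\mathsf S(x_\varphi)^{\otimes R}$, which can be generated without $w$. It uses polynomially many samples, so it still succeeds with probability at least $1/2-o(1)$.

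When it succeeds, let $\lambda$ be the probability that a sample from $\hat\pi$ has no block with a well-formed sign pattern. Lemma 9 gives

$$
0.9\ge\mathrm{TV}(Q\hat\pi,Q\pi)\ge0.99\lambda-0.01,
$$

so $\lambda\le0.92$. With probability at least $0.08$, one sample therefore contains a well-formed block, from which Lemma 8(a) extracts $w$.

This finds the satisfying assignment of every uniquely satisfiable formula in randomized polynomial time. By the theorem of Valiant and Vazirani (1986), such an algorithm implies $\mathsf{NP}=\mathsf{RP}$. ∎
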